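# HEATING COSTS AS MUCH AS COOLING: A MIRROR SYMMETRY THAT CHARACTERIZES THE NOISY RAYLEIGH QUOTIENT

Claude

*Autonomous unpublished manuscript*

What happens to the total training loss of a normalized model when its schedule is played backwards? We show that for the noisy Rayleigh quotient (NRQ) of Anonymous (n.d.), its distribution does not change. From uniform initialization, the step-size-weighted cumulative loss has exactly the same law under an effective learning rate schedule and under its mirror image. This holds for every dimension, spectrum and noise scale.

Our main result is the converse. A polynomial loss on the sphere has this symmetry if and only if its loss process is that of an NRQ, possibly of another dimension. Apart from linear and quadratic forms, such losses exist only in degrees 3, 4, 6, 8 and 12, and they are built from isoparametric hypersurfaces. The precise statements are in Section B.1.

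## A RELATED WORK

**Equivalent Schedules under Normalization** Li & Arora (2019) trade weight decay (WD) for a growing learning rate; Li et al. (2020) and Wan et al. (2021) describe the equilibrium of the effective learning rate; Anonymous (n.d.) bounds the risk of the NRQ, explains its "pseudo-overfitting" after a learning rate decay, and records a rescaling of hyperparameters that preserves the risk (Corollary E.2.1 there). The equivalences in these works leave the motion of the normalized weight unchanged. Ours relates two different motions, which in general have different loss curves and different final risks.

**Time Reversal of Stochastic Dynamics** Crooks (1999) compares the work done by a protocol and by its reverse. That relation starts in equilibrium, contains an exponential tilt, and holds for every potential. Ours is a plain equality of laws, starts out of equilibrium, and holds for very few potentials. Loos et al. (2024) find time-symmetric optimal protocols for dragging a particle in a harmonic trap; Yaida (2018) derives fluctuation-dissipation relations for stationary SGD; Ziyin et al. (2026) and Itin (2026) study the irreversibility of training trajectories at finite step size.

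**Quadratic Energies and Random Matrix Products** Cugliandolo & Dean (1995) and Ben Arous et al. (2001) solve spherical Langevin dynamics with quadratic energy in the high-dimensional limit; Gheissari et al. (2026) study mixing times for spiked matrices. Our short proof of Theorem 1 combines two classical devices. One expresses the growth of a linear SDE as an integral along its projection to the sphere (Khasminskii, 1967). The other transposes a random matrix product (Bougerol & Lacroix, 1985). We know of no earlier statement of the resulting symmetry or of its converse.

**Isoparametric Polynomials and Jordan Algebras** Isoparametric polynomials go back to Cartan (1939) and Münzner (1980; 1981). Mendes & Radeschi (2016; 2019) study polynomial algebras closed under the Laplacian. They relate those generated by quadratics to Jordan algebras, and those with two generators to Cartan–Münzner polynomials. The product in Section D.3 is a degree-$d$ version of theirs, and the decomposition into idempotents follows their quadratic case. Section D.4 takes images of the spherical Laplacian as in Bakry (2014). The new step is to derive this structure from a symmetry of the loss distribution.

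## B PRELIMINARIES

### B.1 MIRRORED SCHEDULES AND MAIN RESULTS

Let $p\ge2$, and let $\mathcal L(X)=V(X/\|X\|)$ with $V$ smooth on $\mathbb S^{p-1}$. The NRQ is the case $V(x)=\frac12x^\top Ax$ with $A$ symmetric. We model SGD with learning rate $\eta_t$, WD $\lambda_t$ and isotropic noise by

$$dX_t=-\eta_t\big(\nabla\mathcal L(X_t)+\lambda_tX_t\big)dt-\frac{\eta_t\sigma}{\|X_t\|}P_t\,dB_t,$$

where $x_t=X_t/\|X_t\|$ and $P_t=I-x_tx_t^\top$. Put $M_t=\|X_t\|^2$ and $h_t=\eta_t/M_t$. Itô's formula gives

$$dx_t=-h_t\nabla_SV(x_t)\,dt-\tfrac{p-1}2\sigma^2h_t^2x_t\,dt-\sigma h_tP_t\,dB_t,\tag{1}$$

$$d\log M_t=\big[(p-1)\sigma^2h_t^2-2\eta_t\lambda_t\big]dt.\tag{2}$$

Unless stated otherwise, $M_0$ is fixed and $x_0$ has the uniform law $\omega$, independently of $B$. The effective learning rate $h_t$ is then deterministic, and the angular update is $\sqrt{p-1}\,\sigma h_t$.

A *schedule* is a piecewise continuous function $h$ on an interval $[0,T]$, bounded away from $0$ and $\infty$. Every schedule is realizable: choose the product $\eta_t\lambda_t$ freely, integrate equation 2, and set $\eta_t=h_tM_t$.

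The *mirror* of $h$ is $h^\dagger_t=h_{T-t}$. It is produced from the same initial norm by

$$\eta^\dagger_t=\frac{M_0M_T}{M_{T-t}^2}\,\eta_{T-t},\qquad\lambda^\dagger_t=\frac{M_{T-t}^2}{M_0M_T}\,\lambda_{T-t},$$

since $M^\dagger_t=M_0M_T/M_{T-t}$ then solves equation 2.

**Definition B.1.1.** *The cumulative loss is*

$$R(h)=\int_0^Th_tV(x_t)\,dt.$$

*The loss $V$ is mirror symmetric if $R(h)$ and $R(h^\dagger)$ have the same law for every schedule $h$.*

Dividing $R(h)$ by $\int h$ gives the usual step-size-weighted average loss. Adding a constant to $V$ does not affect mirror symmetry.

**Theorem 1.** *The NRQ is mirror symmetric for every $p\ge2$, every symmetric $A$ and every $\sigma\ge0$.*

The unnormalized quadratic has no such symmetry. For $dz=-h_tz\,dt+\sigma h_t\,dB$, the expected cumulative loss is $\frac14(\mathbb Ez_0^2-\mathbb Ez_T^2+\sigma^2\int h^2)$, and $\mathbb Ez_T^2$ depends on the direction in which $h$ is played.

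Write $\Gamma(f,g)=\nabla_Sf\cdot\nabla_Sg$, and let $\mathcal H_k$ be the space of spherical harmonics of degree $k$. The degree of a polynomial function on the sphere is the least degree of a polynomial representing it.

**Theorem 2.** *Fix $p\ge3$ and $\sigma>0$. For a polynomial function $V$ of degree $d\ge1$ on $\mathbb S^{p-1}$, the following are equivalent.*

*(a) $V$ is mirror symmetric.*

*(b) $V=\sum_{i=1}^ra_iy_i$ for some $a_1<\dots<a_r$ and nonconstant $y_i\in\mathcal H_0\oplus\mathcal H_d$ satisfying*

$$\sum_iy_i=1,\qquad\Gamma(y_i,y_j)=d^2(\delta_{ij}y_i-y_iy_j).\tag{3}$$

*(c) The number $q=2+2(p-2)/d$ is an integer, and there is an NRQ in dimension $q$, with noise scale $d\sigma/2$, whose loss process has the same law as $\frac{d^2}4V(x_t)$ under every schedule.*

*If these hold, then $d\in\{1,2,3,4,6,8,12\}$, and each of these degrees occurs. If moreover $V$ has a nondegenerate critical point, then up to a constant it is a linear form or a quadratic form.*

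**Remark 1.** The results concern the SDE model with isotropic noise. Theorem 2 does not classify non-polynomial losses, or losses for which only the means of $R(h)$ and $R(h^\dagger)$ agree.

### B.2 FROM SPHERICAL HARMONICS TO A DIMENSION BOUND

We recall standard facts (Axler et al., 2001, Chapter 5). Write $\langle f,g\rangle=\int fg\,d\omega$ and $\bar f=\langle f,1\rangle$. Let $\Pi_k$ be the projection onto $\mathcal H_k$, with $\Pi_k=0$ for $k<0$. The spherical Laplacian $\Delta_S$ acts on $\mathcal H_k$ as $-\ell_k$, where $\ell_k=k(k+p-2)$, and

$$2\Gamma(f,g)=\Delta_S(fg)-f\Delta_Sg-g\Delta_Sf.\tag{4}$$

A product of elements of $\mathcal H_d$ and $\mathcal H_k$ has components only in the degrees $k+d-2b$ with $0\le b\le\min(k,d)$.

Identify $\mathcal H_k$ with the harmonic homogeneous polynomials of degree $k$. Let $N=\|x\|^2$, let $D$ be the Euclidean Laplacian, and let $\equiv$ denote congruence modulo $N$. The ring $\mathbb R[x]/(N)$ is an integral domain. For $g$ homogeneous of degree $K$,

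$$D(N^ag)=2a(p+2K+2a-2)N^{a-1}g+N^aDg,\tag{5}$$

and the unique element of $\mathcal H_K$ congruent to $g$ is

$$\Pi_Kg=\sum_{0\le a\le K/2}\frac{(-1)^aN^aD^ag}{\prod_{s=1}^a2s(p+2K-2-2s)}.\tag{6}$$

**Lemma B.2.1.** *Let $p\ge3$, $d\ge1$ and $0\ne F\in\mathcal H_d$. Define the raising operator $U$ on each $\mathcal H_k$ by $Uv=\Pi_{k+d}(Fv)$. Fix $v\in\mathcal H_k$ and $j\in\mathbb Z$, and set*

$$w_{i,n}=U^{n-i}\,\Pi_{k+id+j}(F\cdot U^iv),\qquad0\le i\le n.$$

*1) The dimension of $\operatorname{span}\{w_{0,n},\dots,w_{n,n}\}$ is bounded independently of $n$.*

*2) If $\Pi_{k+j}(Fv)\ne0$, there is $i_0$ such that $w_{i,n}\ne0$ whenever $i_0\le i\le n$.*

*Proof.* Put $K=k+id$. The vector $w_{i,n}$ vanishes unless $j=d-2b$ with $0\le b\le\min(K,d)$, so assume this. Applying equation 5 to the harmonic decomposition of $F\cdot U^iv$ gives

$$\Pi_{K+j}(F\cdot U^iv)\equiv\frac{D^b(F\cdot U^iv)}{\prod_{s=1}^b2s(p+2K+2j+2s-2)}.$$

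The denominator is positive because $K+j\ge0$.

Modulo $N$, the operator $U$ is multiplication by $F$. Hence $U^iv=\Pi_K(F^iv)$, which we expand by equation 6. By equation 5, the terms with $a>b$ contribute only multiples of $N$ to $D^b(F\cdot U^iv)$. Any terms with $K/2<a\le b$ may be added, because their numerators vanish while $p+2K-2-2s\ge p-2>0$. Therefore

$$\Pi_{K+j}(F\cdot U^iv)\equiv\sum_{a=0}^b\rho_a(i)\,D^b\big(N^aF\,D^a(F^iv)\big),$$

where the $\rho_a$ are rational functions with no poles in the range $k+id\ge b$.

Each summand differentiates $F^i$ at most $4b$ times. By the Leibniz rule, $F^{4b}D^b(N^aFD^a(F^iv))$ is $F^i$ times a polynomial in $(i,x)$. Thus

$$F^{4b}w_{i,n}\equiv F^n\Psi(i),$$

where $\Psi$ does not depend on $n$, is rational in $i$, and takes values in a fixed finite-dimensional space of polynomials. Multiplication by $F$ is injective modulo $N$, which proves 1).

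Under the hypothesis of 2) we have $b\le k$. The formula then holds for all $i\ge0$, and $\Psi(0)\not\equiv0$. So $\Psi$ modulo $N$ is a nonzero rational function, and it has finitely many zeros. □

## C PROOF OF THEOREM 1

Let $\Omega_t=\sum_{i<j}B^{ij}_t(e_ie_j^\top-e_je_i^\top)$, where the $B^{ij}$ are independent Brownian motions, independent of $x_0$. Define

$$Z_t=-\int_0^t\Big(h_sA+\tfrac{p-1}2\sigma^2h_s^2I\Big)ds+\sigma\int_0^th_s\,d\Omega_s,\qquad dG_t=dZ_t\,G_t,\quad G_0=I.\tag{7}$$

Let $G^\dagger$ be the same process for the schedule $h^\dagger$.

**Lemma C.0.1.** *The NRQ dynamics can be realized as $x_t=G_tx_0/\|G_tx_0\|$, and then*

$$R(h)=-\tfrac12\log\|G_Tx_0\|.\tag{8}$$

*Proof.* Put $z_t=G_tx_0$. The increment $d\Omega\,z$ is orthogonal to $z$ and has covariance $(\|z\|^2I-zz^\top)dt$. Its Itô correction cancels the scalar drift in equation 7, so

$$d\|z_t\|^2=-2h_tz_t^\top Az_t\,dt.$$

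Hence $z_t\ne0$ and $d\log\|z_t\|=-2h_tV(x_t)dt$, which is equation 8. As $\|z_t\|$ has finite variation,

$$dx_t=-h_tP_tAx_t\,dt-\tfrac{p-1}2\sigma^2h_t^2x_t\,dt+\sigma h_t\,d\Omega_t\,x_t.$$

The drift and covariance are those of equation 1. □

**Lemma C.0.2.** *$G_T^\top$ and $G_T^\dagger$ have the same law.*

*Proof.* Divide $[0,T]$ into $n$ equal intervals, and let $\delta_1,\dots,\delta_n$ be the increments of $Z$. The Euler products $(I+\delta_n)\cdots(I+\delta_1)$ converge to $G_T$ in probability (Protter, 2005, Chapter V). Their transposes are $(I+\delta_1^\top)\cdots(I+\delta_n^\top)$.

The increments are independent, and transposition only replaces $\Omega$ by $-\Omega$. So $(\delta_n^\top,\dots,\delta_1^\top)$ has the law of the successive increments for $h^\dagger$. Let $n\to\infty$. □

*Proof of Theorem 1.* For a fixed matrix $G$ and uniform $x_0$, the law of $\|Gx_0\|$ depends only on the singular values of $G$. These are shared by $G^\top$. Now combine the two lemmas. □

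**Remark 2.** The proof allows a time-dependent symmetric matrix $A_t$, mirrored together with $h$. So a sequence of Rayleigh quotient tasks has the same cumulative loss distribution as the reversed sequence.

## D PROOF OF THEOREM 2

Theorem 1 gives (c)⇒(a). Sections D.1–D.3 assume (a) and derive (b). Section D.4 proves (b)⇒(c), and Section D.5 proves the remaining claims. Throughout, $F=\Pi_dV\ne0$ and $U$ is its raising operator.

### D.1 FROM MIRROR SYMMETRY TO ORTHOGONALITY

For $\xi\in\mathbb R$, define $Yf=\xi Vf-\Gamma(V,f)$. Let $Y^*$ be its formal adjoint in $L^2(\omega)$.

**Lemma D.1.1.** *For all $O_1,\dots,O_n\in\{Y,\Delta_S,\Pi_0,\Pi_1,\dots\}$,*

$$\langle1,O_1\cdots O_n1\rangle=\langle1,O_n\cdots O_11\rangle.$$

*Proof.* Let $h$ take the values $h_1,\dots,h_n$ on successive intervals of lengths $t_1,\dots,t_n$. Put $\tau_m=\sigma^2h_m^2t_m/2$ and $s_m=h_mt_m$. Every choice of positive $\tau_m,s_m$ occurs in this way. The Feynman–Kac formula gives

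$$\mathbb Ee^{\xi R(h)}=\big\langle1,\;e^{\tau_1\Delta_S+s_1Y}\cdots e^{\tau_n\Delta_S+s_nY}1\big\rangle.$$

By (a), this is unchanged when the factors are reversed.

Multiply all $\tau_m,s_m$ by $\epsilon$ and let $\epsilon\downarrow0$. The generators preserve polynomials, so both sides have Taylor expansions of every order. Their $\epsilon^n$ coefficients are polynomials in $(\tau,s)$ that agree on an open set. Compare the coefficients of a monomial containing one variable from each pair $(\tau_m,s_m)$. This proves the claim for words in $Y$ and $\Delta_S$.

Every function that occurs in evaluating a word of length $n$ has degree at most $nd$. On such functions, each $\Pi_k$ is a fixed polynomial in $\Delta_S$. The general case follows by linearity. □

A *path* $\gamma$ with $m\ge0$ steps is a sequence of degrees $0=k_0,k_1,\dots,k_m$. For an operator $O$, write

$$O[\gamma]=\Pi_{k_m}O\cdots\Pi_{k_1}O\,1.$$

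Functions are regarded as multiplication operators. For any two paths, Lemma D.1.1 gives

$$\langle Y^*[\gamma'],Y[\gamma]\rangle=\langle Y^*[\gamma],Y[\gamma']\rangle.\tag{9}$$

By equation 4, a single step has the form

$$\begin{aligned}\Pi_{k'}Y\Pi_k&=\Pi_{k'}\Big[\big(\xi+\tfrac{\ell_{k'}-\ell_k}2\big)V+\tfrac12(\Delta_SV)\Big]\Pi_k,\\\Pi_{k'}Y^*\Pi_k&=\Pi_{k'}\Big[\big(\xi-\tfrac{\ell_{k'}-\ell_k}2\big)V+\tfrac12(\Delta_SV)\Big]\Pi_k.\end{aligned}\tag{10}$$

Only $F$ contributes when $k'=k+d$. Since $\ell_{k+d}-\ell_k=2dk+\ell_d$, on $\mathcal H_k$ we have

$$\Pi_{k+d}Y=(\xi+dk)U,\qquad\Pi_{k+d}Y^*=(\xi-dk-\ell_d)U.\tag{11}$$

We now insert one step of size $j$ into a long run of steps of size $d$. The next lemma shows that distant insertion points give orthogonal vectors. Lemma B.2.1 will show that there is no room for so many orthogonal vectors.

**Lemma D.1.2.** *Let $\gamma$ have $m$ steps and end at $k$. Let $j\ge-k$ be an integer not divisible by $d$. For $0\le i\le n$, set*

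$$u_i=U^{n-i}\Pi_{k+id+j}\,Y\,U^i\,Y[\gamma],\qquad u_i^*=U^{n-i}\Pi_{k+id+j}\,Y^*U^i\,Y^*[\gamma].$$

*If $i'-i>2m+2$, then $\langle u_i^*,u_{i'}\rangle=0$ for all $\xi$.*

*Proof.* Let $\gamma_i$ be $\gamma$ followed by $i$ steps of size $d$, one step of size $j$, and $n-i$ steps of size $d$. By equation 11, $Y[\gamma_i]=\alpha_iu_i$ and $Y^*[\gamma_i]=\beta_iu_i^*$. Here

$$\alpha_i=\prod_{0\le s<i}\big(\xi+d(k+sd)\big)\prod_{i\le s<n}\big(\xi+d(k+j+sd)\big),$$

and $\beta_i$ is a monic polynomial in $\xi$ whose roots are all positive.

Apply equation 9 to $\gamma_i,\gamma_{i'}$ and cancel the common factors of $\alpha_i,\alpha_{i'}$. We obtain the polynomial identity

$$\beta_{i'}\langle u_{i'}^*,u_i\rangle\prod_{i\le s<i'}\big(\xi+d(k+j+sd)\big)=\beta_i\langle u_i^*,u_{i'}\rangle\prod_{i\le s<i'}\big(\xi+d(k+sd)\big).$$

The product over $s$ on the left has $i'-i$ distinct nonpositive roots. None is a root of $\beta_i$. None is a root of the product on the right, because $d\nmid j$. They are therefore roots of $\langle u_i^*,u_{i'}\rangle$, whose degree in $\xi$ is at most $2m+2$. □

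### D.2 ONLY MULTIPLES OF THE DEGREE APPEAR

**Lemma D.2.1.** *$V\in\mathcal H_0\oplus\mathcal H_d$.*

*Proof.* Otherwise, let $j$ be the largest index in $\{1,\dots,d-1\}$ with $V_j=\Pi_jV\ne0$. Use Lemma D.1.2 with $m=k=0$. Only $F$ and $V_j$ can raise a degree by $j$. Put

$$f_i=U^{n-i}\Pi_{id+j}(F\cdot U^i1),\qquad g=\Pi_{nd+j}(F^nV_j).$$

We have $g\ne0$ because $\mathbb R[x]/(N)$ is a domain. With $c_i=(\ell_{id+j}-\ell_{id})/2$, equation 10 reads

$$u_i=(\xi+c_i)(f_i+g)-\tfrac12(\ell_df_i+\ell_jg),\qquad u_i^*=(\xi-c_i)(f_i+g)-\tfrac12(\ell_df_i+\ell_jg).$$

As $\ell_j\ne\ell_d$, the vectors $f_i+g$ and $\ell_df_i+\ell_jg$ cannot both vanish. Hence $u_i$ and $u_i^*$, as polynomials in $\xi$, have the same nonzero leading coefficient $v_i\in\operatorname{span}\{f_i,g\}$.

By Lemma D.1.2, the vectors $v_0,v_3,v_6,\dots$ are pairwise orthogonal. For large $n$ this contradicts Lemma B.2.1, part 1), applied to the $f_i$. □

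After subtracting a constant we may assume $V=F$. Let $\mathcal M$ be the span of all the vectors $F[\gamma]$. It contains $1$, and it is invariant under $\Delta_S$ and under multiplication by $F$.

**Lemma D.2.2.** *$\mathcal M\subset\bigoplus_{n\ge0}\mathcal H_{nd}$.*

*Proof.* Otherwise, some path with a nonzero vector has a step $j$ not divisible by $d$. Let $\gamma$ be the part preceding that step, with $m$ steps and endpoint $k$. Then $v=F[\gamma]$ satisfies $\Pi_{k+j}(Fv)\ne0$.

In both $u_i$ and $u_i^*$, the coefficient of $\xi^{m+1}$ is the vector $w_{i,n}$ of Lemma B.2.1. So Lemma D.1.2 gives $w_{i,n}\perp w_{i',n}$ for $i'-i>2m+2$. By part 2) of Lemma B.2.1, these vectors are nonzero for $i\ge i_0$. For large $n$ this contradicts part 1). □

### D.3 SPECTRAL DECOMPOSITION OF THE LOSS

Define

$$J=\{f\in\mathcal H_0\oplus\mathcal H_d:\ f\mathcal M\subset\mathcal M\},\qquad f\circ g=fg+d^{-2}\Gamma(f,g).$$

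The space $J$ is finite-dimensional and contains $1$ and $F$. For quadratic forms, $\circ$ is the symmetrized matrix product. We show that $F$ can be diagonalized with respect to $\circ$ in every degree.

**Lemma D.3.1.** *$(J,\circ)$ is a commutative, possibly nonassociative, algebra with unit $1$.*

*Proof.* Only closure needs proof. For $f\in J$ we have $\Delta_Sf=-\ell_d(f-\bar f)\in J$. By equation 4, $\Gamma(f,\cdot)$ preserves $\mathcal M$. For $f,g\in J$ and $u\in\mathcal M$, it follows that

$$\Gamma(f,g)\,u=\Gamma(f,gu)-g\,\Gamma(f,u)\in\mathcal M.$$

So $(f\circ g)\mathcal M\subset\mathcal M$, and in particular $f\circ g\in\mathcal M$.

The degree of $f\circ g$ is at most $2d$. Its component of degree $2d$ vanishes, because

$$\Pi_{2d}\Gamma(f,g)=\tfrac12(2\ell_d-\ell_{2d})\Pi_{2d}(fg)=-d^2\,\Pi_{2d}(fg).$$

Lemma D.2.2 now places $f\circ g$ in $\mathcal H_0\oplus\mathcal H_d$. □

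Give $J$ the inner product $(f|g)=\int f\circ g\,d\omega$, which is positive definite. Write $L_fg=f\circ g$ and $f^{[n]}=L_f^n1$.

**Lemma D.3.2.** *For every $f\in J$, the operator $L_f$ is self-adjoint, and $f^{[n]}\circ f^{[m]}=f^{[n+m]}$ for all $n,m\ge0$.*

*Proof.* Let $\theta=\ell_d/d^2$. For $f\in J$ near $0$, define the analytic function

$$\mathcal K(f)=\theta^{-1}\log\int(1-f)^{-\theta}d\omega.$$

For $g\in J$, integration by parts gives

$$\int\Gamma\big(g,(1-f)^{-\theta}\big)d\omega=\ell_d\int(g-\bar g)(1-f)^{-\theta}d\omega.$$

The left side equals $\ell_d\int(f\circ g-fg)(1-f)^{-\theta-1}d\omega$. Rearranging,

$$\int(g-f\circ g)(1-f)^{-\theta-1}d\omega=\bar g\int(1-f)^{-\theta}d\omega.$$

This says that the differential of $\mathcal K$ satisfies $\mathcal K'(f)[(I-L_f)g]=(1|g)$. Hence

$$\mathcal K'(f)[g]=\sum_{n\ge0}(1|L_f^ng).\tag{12}$$

The $n$-th term is homogeneous of degree $n$ in $f$, so each term is itself a differential.

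The term $n=2$ is $(f|f\circ g)$. Its derivative in a direction $g'$ is $(g'|f\circ g)+(f|g'\circ g)$, which must be symmetric in $g,g'$. Thus $L_f$ is self-adjoint.

The $n$-th term of equation 12 can now be written $(f^{[n]}|g)$. So $f\mapsto f^{[n]}$ is a gradient field, and its derivative $\Lambda_n$ at $f$ is self-adjoint. Differentiating $f^{[n+1]}=f\circ f^{[n]}$ gives

$$\Lambda_{n+1}=L_{f^{[n]}}+L_f\Lambda_n.$$

It follows that $L_f\Lambda_n$ is self-adjoint, so $L_f$ commutes with every $\Lambda_n$. The same identity then shows that $L_f$ commutes with $L_{f^{[n]}}$. Therefore

$$f^{[n]}\circ f^{[m]}=L_{f^{[n]}}L_f^m1=L_f^mf^{[n]}=f^{[n+m]}.$$

By homogeneity, the conclusions extend from small $f$ to all $f$. □

*Proof of (a)⇒(b).* By Lemma D.3.2, the map $\pi\mapsto\pi(L_F)1$ is an algebra homomorphism from real polynomials in one variable to $J$. Write the spectral projections of $L_F$ as polynomials $\pi_i(L_F)$, with eigenvalues $a_i$. Set $y_i=\pi_i(L_F)1$, discarding those that vanish. Then

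$$\sum_iy_i=1,\qquad\sum_ia_iy_i=F,\qquad y_i\circ y_j=\delta_{ij}y_i,$$

which gives equation 3.

Since $\Gamma(y_i,y_i)=d^2y_i(1-y_i)$, we have $0\le y_i\le1$. A nonzero constant $y_i$ would equal $1$ and force $F$ to be constant. So every $y_i$ is nonconstant. Restoring the constant subtracted from $V$ only shifts the $a_i$. □

### D.4 REDUCTION TO A RAYLEIGH QUOTIENT

From here on we assume (b). Note that $q=2\ell_d/d^2$.

**Lemma D.4.1.** *The numbers $n_i=q\bar y_i$ are positive integers with sum $q$. The Hessian of $y_i$ has rank $n_i$ at every zero of $y_i$, and*

$$\Delta_Sy_i=\tfrac{d^2}2(n_i-qy_i).\tag{13}$$

*Proof.* Equation 13 restates $y_i\in\mathcal H_0\oplus\mathcal H_d$. By equation 3, the critical values of $y_i$ lie in $\{0,1\}$. As $y_i$ is nonconstant, its minimum is $0$ and $\bar y_i>0$.

Let $H$ be the Hessian at a zero. The second-order terms of $\Gamma(y_i,y_i)=d^2y_i(1-y_i)$ give $H^2=\frac{d^2}2H$. Equation 13 gives $\operatorname{Tr}H=\frac{d^2}2n_i$. Hence $\operatorname{rank}H=n_i$. Finally, $\sum_i\bar y_i=1$. □

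*Proof of (b)⇒(c).* By equations 3 and 13, $\Delta_S[\varphi(y)]=d^2(\mathcal W\varphi)(y)$ for every polynomial $\varphi$, where

$$\mathcal W=\sum_{i,j}(\delta_{ij}y_i-y_iy_j)\partial_i\partial_j+\tfrac12\sum_i(n_i-qy_i)\partial_i$$

is a Wright–Fisher operator.

Split $\mathbb R^q$ into blocks of sizes $n_i$. On $\mathbb S^{q-1}$, let $y_i'$ be the squared norm of the $i$-th block. These functions satisfy equations 3 and 13 with $d$ replaced by $2$. Take

$$A=\tfrac{d^2}2\operatorname{diag}(a_1I_{n_1},\dots,a_rI_{n_r}),\qquad\sigma'=d\sigma/2.$$

The loss of this NRQ is $V'=\frac{d^2}4\sum_ia_iy_i'$. It suffices to show that the processes $y(x_t)$ and $y'(x_t')$ have the same law.

Both initial laws integrate $\mathcal W\varphi$ to zero. For a monomial $\varphi$ of degree $m\ge1$, the polynomial $\mathcal W\varphi$ is $-m(m-1+q/2)\varphi$ plus terms of lower degree. This determines all moments, so the initial laws agree.

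Next omit the gradient drift from both dynamics. Both generators then act on polynomials in $y$ as $\frac12d^2\sigma^2h_t^2\mathcal W$, which does not raise degree. All joint moments at finitely many times therefore agree. The processes are bounded and continuous, so their laws agree.

Finally restore the drift by Girsanov's theorem. The density is the stochastic exponential of $-\int h_t^{-1}dm_t$, where $m$ is the martingale part of $V(x_t)/\sigma^2$. We have

$$V/\sigma^2=\sum_ia_iy_i/\sigma^2,\qquad V'/\sigma'^2=\sum_ia_iy_i'/\sigma^2.$$

So the two densities are the same functional of the respective paths of $y$ and $y'$, and the laws still agree. □

### D.5 THE EXCEPTIONAL LOSSES

We use the following classical results (Münzner, 1980; 1981; Cecil & Ryan, 2015, Chapter 3).

- If $\Gamma(y,y)$ and $\Delta_Sy$ are functions of $y$, then each component of a regular level set of $y$ has constant principal curvatures. The number $g$ of distinct ones lies in $\{1,2,3,4,6\}$.
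- For each such $g$ there is a harmonic homogeneous polynomial $C$ of degree $g$ on $\mathbb R^{g+2}$ with $\|\nabla C\|^2=g^2\|x\|^{2g-2}$.

**Corollary D.5.1.** *The degrees of the losses satisfying (b), over all $p\ge3$, are exactly $1,2,3,4,6,8,12$.*

*Proof.* On $\{0<y_1<1\}$, let $s=\frac2d\arcsin\sqrt{y_1}$. Equations 3 and 13 give $\|\nabla_Ss\|=1$ and

$$\Delta_Ss=\tfrac d2\Big[(n_1-1)\cot\tfrac{sd}2-(q-n_1-1)\tan\tfrac{sd}2\Big].$$

The level sets of $s$ are parallel hypersurfaces, and $\Delta_Ss$ is the sum of their principal curvatures. Locally along a normal geodesic this sum is $\sum_{k=1}^{p-2}\cot(s-s_k)$, where the $s_k$ take $g$ distinct values modulo $\pi$.

The two meromorphic functions of $s$ agree on an interval, hence everywhere. In $[0,2\pi)$, the first has $0$, $d$ or $2d$ poles, and the second has $2g$. So $d\in\{g,2g\}$.

Conversely, on the sphere $\Gamma(C,C)=g^2(1-C^2)$. Thus $y_{1,2}=(1\pm C)/2$ satisfy (b) with $d=g$. Also $\Delta_S(C^2)=2g^2-\ell_{2g}C^2$, so $y_1=C^2$ and $y_2=1-C^2$ satisfy (b) with $d=2g$. □

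For example, $\det X/\|X\|_F^3$ on traceless symmetric $3\times3$ matrices is a multiple of Cartan's cubic in dimension $p=5$. Its loss process is that of an NRQ in dimension $4$.

**Corollary D.5.2.** *If (b) holds with $d\ge3$, then every critical point of $V$ is degenerate.*

*Proof.* At a critical point, $0=\Gamma(V,y_j)=d^2(a_j-V)y_j$ for all $j$. So one $y_i$ equals $1$ and the others vanish. Since $V=a_i+\sum_{j\ne i}(a_j-a_i)y_j$, Lemma D.4.1 bounds the rank of its Hessian by $q-n_i\le q-1$. For $d\ge3$ and $p\ge3$, this is less than $p-1$. □

For $d\le2$, condition (b) makes $V$ a constant plus a linear or quadratic form. This completes the proof of Theorem 2.

## E PROOF OF FURTHER RESULTS ON NON-EQUILIBRIUM DYNAMICS

We return to the NRQ, with arbitrary $A$ and $p\ge2$.

### E.1 TRANSITIONS BETWEEN EQUILIBRIA

Let $\sigma>0$. At a constant effective learning rate $c$, equation 1 is an elliptic diffusion on a compact connected manifold. Its law converges to $\mu_c\propto e^{-2V/(\sigma^2c)}\omega$ exponentially fast, uniformly in the initial law. Put $\bar L(c)=\int V\,d\mu_c$. For the run at rate $c$ from uniform initialization, define

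$$\Phi(c)=c\int_0^\infty\big(\mathbb EV(x_t)-\bar L(c)\big)dt.$$

Now start in $\mu_c$, follow a schedule $h$ on $[0,T]$, and then hold the rate at $c'$. The cost of this transition is

$$W(c,h,c')=\int_0^Th_t\,\mathbb EV(x_t)\,dt+c'\int_T^\infty\big(\mathbb EV(x_t)-\bar L(c')\big)dt.$$

**Corollary E.1.1.** *For every schedule $h$,*

$$W(c,h,c')-W(c',h^\dagger,c)=\Phi(c')-\Phi(c).$$

*Proof.* Start from $\omega$. Run at rate $c$ for time $s$, then follow $h$, then run at rate $c'$ for time $s$. As $s\to\infty$, the expected cumulative loss is

$$sc\bar L(c)+sc'\bar L(c')+\Phi(c)+W(c,h,c')+o(1).$$

By Theorem 1, this equals the corresponding expression for the mirrored schedule. □

So the difference in cost between cooling and the mirrored heating depends only on the endpoints, even when the loss overshoots on the way as in pseudo-overfitting. A closed cycle costs the same in both directions.

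### E.2 FINAL RISK FROM THE MIRRORED RUN

Let $e_1$ be a unit eigenvector for the smallest eigenvalue of $A$. Anonymous (n.d.) bounds the risk $r_t=1-\mathbb Ef_t$, where $f_t=(e_1^\top x_t)^2$. The mirrored run gives an exact expression for it.

**Corollary E.2.1.** *The final risk under $h$ is*

$$r_T=1-\tfrac1p+2p\operatorname{Cov}\big(f_0,R(h^\dagger)\big),$$

*where the covariance is taken in the mirrored run.*

*Proof.* Let $Q=e_1e_1^\top$, $f(x)=x^\top Qx$ and $\psi(G)=\int\log\|Gx\|\,d\omega$. Since $\psi(G)=\psi(G^\top)$, Lemma C.0.2 gives

$$\mathbb E\psi(e^{\epsilon Q}G_T)=\mathbb E\psi(G_T^\dagger e^{\epsilon Q}).$$

By equation 8, the singular values of $G_T$ and $G_T^\dagger$ lie between positive constants. We may therefore differentiate at $\epsilon=0$. The left side gives $\mathbb Ef_T$. The right side gives

$$\mathbb E\int\Big[f+\tfrac12\Gamma\big(f,\log\|G_T^\dagger x\|\big)\Big]d\omega=\tfrac1p+\mathbb E\int(pf-1)\log\|G_T^\dagger x\|\,d\omega,$$

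where we used $\Delta_Sf=2-2pf$. Now apply equation 8. □

## References

Anonymous. Appendix to a paper on SGD with weight decay on the noisy Rayleigh quotient. Manuscript under double-blind review, n.d.

Sheldon Axler, Paul Bourdon, and Wade Ramey. *Harmonic Function Theory*. Springer, 2nd edition, 2001.

Dominique Bakry. Symmetric diffusions with polynomial eigenvectors. *arXiv:1403.7468*, 2014.

Gérard Ben Arous, Amir Dembo, and Alice Guionnet. Aging of spherical spin glasses. *Probability Theory and Related Fields*, 120:1–67, 2001.

Philippe Bougerol and Jean Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.

Élie Cartan. Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques. *Mathematische Zeitschrift*, 45:335–367, 1939.

Thomas Cecil and Patrick Ryan. *Geometry of Hypersurfaces*. Springer, 2015.

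Gavin Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Physical Review E*, 60:2721–2726, 1999.

Leticia Cugliandolo and David Dean. Full dynamical solution for a spherical spin-glass model. *Journal of Physics A*, 28:4213–4234, 1995.

Reza Gheissari, Curtis Grant, and Tianmin Yu. Mixing times of Langevin dynamics for spiked matrix models. *arXiv:2604.20008*, 2026.

Alexander Itin. Finite-step statistical mechanics of scale-invariant learning: spectral equations of state and curvature transport. *arXiv:2610.38012*, 2026.

Rafail Khasminskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory of Probability and Its Applications*, 12:144–147, 1967.

Zhiyuan Li and Sanjeev Arora. An exponential learning rate schedule for deep learning. *arXiv:1910.07454*, 2019.

Zhiyuan Li, Kaifeng Lyu, and Sanjeev Arora. Reconciling modern deep learning with traditional optimization analyses: The intrinsic learning rate. *Advances in Neural Information Processing Systems*, 33, 2020.

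Sarah Loos, Samuel Monter, Felix Ginot, and Clemens Bechinger. Universal symmetry of optimal control at the microscale. *Physical Review X*, 14:021032, 2024.

Ricardo Mendes and Marco Radeschi. Singular Riemannian foliations and their quadratic basic polynomials. *arXiv:1611.02067*, 2016.

Ricardo Mendes and Marco Radeschi. Laplacian algebras, manifold submetries and the inverse invariant theory problem. *arXiv:1908.05796*, 2019.

Hans Friedrich Münzner. Isoparametrische Hyperflächen in Sphären, I and II. *Mathematische Annalen*, 251:57–71, 1980, and 256:215–232, 1981.

Philip Protter. *Stochastic Integration and Differential Equations*. Springer, 2nd edition, 2005.

Ruosi Wan, Zhanxing Zhu, Xiangyu Zhang, and Jian Sun. Spherical motion dynamics: Learning dynamics of normalized neural network using SGD and weight decay. *Advances in Neural Information Processing Systems*, 34, 2021.

Sho Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *arXiv:1810.00004*, 2018.

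Liu Ziyin, Yuanjie Ren, Adam Levine, and Isaac Chuang. Thermodynamic irreversibility of training algorithms. *arXiv:2605.21933*, 2026.
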